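# ADAPTIVE ESTIMATION IN RANDOMISED LINEAR MODELS WITH MANY NUISANCE PARAMETERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate the slopes of a fixed number of randomly assigned regressors in a linear model with an unknown error distribution. The nuisance design is arbitrary, and its dimension may be proportional to the sample size $n$. A one-step estimator is built from a root-$n$ consistent initial estimator. If the errors have finite Fisher information and a logarithmic moment, it is asymptotically as concentrated, in the minimax sense, as any estimator that knows the error distribution and sees all but a suitable vanishing fraction of the responses. No responses need be withheld if the density is log-concave with a Lipschitz score. If the nuisance dimension is $o(n)$, the estimator attains the classical information bound for every error distribution. The conclusions of Welsh's (1991) fixed-design theorem follow when the only nuisance parameter is the intercept.

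*Key words and phrases:* Adaptive estimation, incidental parameters, linear model, randomisation, score matching.

## 1. Introduction

Since Stein (1956), an estimator has been called adaptive if ignorance of the error distribution $F$ costs it nothing asymptotically. Adaptive estimators of a fixed number of regression slopes were given by Bickel (1982), Koul and Susarla (1983) and Portnoy and Koenker (1989), among others. Welsh (1991) reached the information bound for every error density, with finite or infinite information, from two conditions on the design and a root-$n$ consistent initial estimator. Later work covers semiparametric regression functions (Schick (1993)), randomised experiments (Athey et al. (2023)) and the best convex loss in fixed dimension (Feng et al. (2024)). In all these results the residuals estimate the errors consistently.

That is no longer so when the number of nuisance parameters is proportional to $n$. The classical variance formulae then fail (El Karoui et al. (2013), Donoho and Montanari (2016)). For Gaussian designs, Bean et al. (2013) found the best convex M-estimator when $F$ is known and log-concave. Barbier et al. (2019) found Bayes risks for designs with independent entries, again for known $F$. The closest work we know of for unknown $F$ is that of Bellec and Koriyama (2025). For Gaussian designs they select the best of finitely many convex losses, or the best scale for a given loss. Their benchmark is thus a prescribed family of M-estimators.

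Here the benchmark is the class of all estimators that know $F$, and the nuisance design is unrestricted. We show that adaptation remains possible when the regressors of interest are assigned at random.

We observe
$$Y=X\theta_0+v_0+e,\qquad \theta_0\in\mathbf R^p,\quad v_0\in V .$$
The errors $e_1,\dots,e_n$ are independent with a fixed common distribution $F$, and $p$ is fixed. The nuisance space $V\subset\mathbf R^n$ is any known subspace containing the constant vector $\mathbf 1$, and $q=\dim V$. It may be spanned by covariates or block indicators, with any leverages. The rows of $X$ are given vectors $x_1,\dots,x_n$ with $\sum x_j=0$, placed in uniformly random order independently of $e$. The $x_j$, $V$, $\theta_0$ and $v_0$ may depend on $n$.

The Fisher information is
$$I=\sup_{\varphi\in C_c^1}\int(2\varphi'-\varphi^2)\,dF\in(0,\infty]. \tag{1.1}$$
It is finite exactly when $F$ has an absolutely continuous density $f$ whose score $\psi=-f'/f$ lies in $L^2(F)$, and then $I=\int\psi^2dF$ (Huber and Ronchetti (2009, Theorem 4.2)).

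### 1.1. The estimator

Write $S^2(c)=n^{-1}\sum(c_i-\bar c)^2$ for $c\in\mathbf R^n$, and $[x]_b$ for $x$ clipped to $[-b,b]$. Let $N$ be an independent standard normal vector in $\mathbf R^n$.

A *candidate* consists of a number $\sigma>0$ and a Borel map $\Phi:\mathbf R^n\to[-b,b]^n$ such that $\Phi(y+v)=\Phi(y)$ for all $v\in V$. With it we associate
$$\Psi(y)=E\Phi(y+\sigma N),\qquad D(y)=n^{-1}\operatorname{div}\Psi(y),\qquad Q(y)=2D(y)-S^2(\Psi(y)). \tag{1.2}$$
We use two countable families of candidates, with $\sigma$ ranging over the rationals in $(0,1]$.

*Predictive candidates.* For a set $A$ of units let $V_A=\{v_A:v\in V\}\subset\mathbf R^A$, and let $r_A(y)$ be the projection of $y_A$ on $V_A^\perp$. Call $i\notin A$ *predictable* from $A$ if there is $l\in V_A$ with $v_i=l'v_A$ for all $v\in V$. In that case put $z_{iA}(y)=y_i-l'y_A$. If the coordinates of $y$ are independent with a positive bounded density $g$, the conditional density of $z_{iA}$ given $r_A=r$ is
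$$h^g(z\mid r)=\frac{\int_{V_A}g(z+l'v)\prod_{j\in A}g(r_j+v_j)\,dv}{\int_{V_A}\prod_{j\in A}g(r_j+v_j)\,dv}.$$
Let $\nu_a$ be the $N(0,a^2)$ density, let $\hat h=h^g(\cdot\mid r_A(y))*\nu_a$, and set
$$\Phi_{iA}(y)=\big[-(\hat h'/\hat h)(z_{iA}(y))\big]_b .$$
Set $\Phi_{iA}=0$ if $i$ is not predictable from $A$.

Let $d_k=\lfloor n/4^k\rfloor$. Draw $d$ uniformly from $\{d_k,\dots,2d_k\}$, and form $A$ by deleting $d$ random units from those other than $i$. Define $\Phi_i$ as the expectation of $\Phi_{iA}$ over this draw. The parameters are positive integers $b$ and $k$, a rational $a>0$, and $g\in\mathcal G$. The class $\mathcal G$ consists of the mixtures, with rational weights in $(0,1)$, of the standard Cauchy density and a step density with finitely many rational knots and heights.

*Residual candidates.* Take $\varphi,\chi$ from a countable subset of $C_c^1$ that is dense in the norm $\sup|\varphi|+\sup|\varphi'|$. Let $r$ be the projection of $y$ on $V^\perp$. Let $\hat v$ be the first member of a fixed dense sequence in $V$ that brings $\sum\chi(r_i-v_i)$ within $1$ of its supremum over $V$. Set $\Phi_i(y)=\varphi(r_i-\hat v_i)$.

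*Combination.* List the parameter values of both families in an order free of $n$. Insert copies of the zero candidate so that the $j$th candidate has $b\le j$ and $\sigma\ge1/j$. With $K=\lceil(\log n)^{1/3}\rceil$, put
$$\pi_j(y)=\frac{e^{KQ_j(y)}}{\sum_{l\le K}e^{KQ_l(y)}},\qquad \Psi^*=\sum_{j\le K}\pi_j\Psi_j,\qquad D^*=\sum_{j\le K}\pi_jD_j .$$
Given an initial estimator $\theta_n$, let $\widehat\Psi$ and $\widehat D$ be the values of $\Psi^*$ and $D^*$ at $Y-X\theta_n$. If $\widehat D>1/K$, define
$$\lambda_n=\theta_n+\widehat D^{-1}(X'X)^{-1}X'\widehat\Psi,\qquad \widehat I_n=\frac{\widehat D^2}{S^2(\widehat\Psi)+K^{-3}}. \tag{1.3}$$
Otherwise put $\lambda_n=\theta_n$ and $\widehat I_n=0$.

Write $\Lambda_n=(X'X)^{1/2}(\lambda_n-\theta_0)$. Throughout, $Z$ is standard normal in $\mathbf R^p$, and $\mathcal C$ is any compact convex set in $\mathbf R^p$ that is symmetric about $0$ and has non-empty interior.

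**Theorem.** *In the above model, suppose that*

(i) $n^{-1}X'X\to\Gamma$, *with $\Gamma$ non-singular;*

(ii) $\max_j|x_j|=O(n^{1/4})$;

(iii) $n^{1/2}(\theta_n-\theta_0)=O_p(1)$.

*Then the following hold.*

(a) *For every $F$ and $V$, $\liminf P(\widehat I_n^{1/2}\Lambda_n\in\mathcal C)\ge P(Z\in\mathcal C)$. If $I<\infty$ and $P(\widehat I_n>0)\to1$, then $\widehat I_n^{1/2}\Lambda_n\xrightarrow{\mathcal D}Z$.*

(b) *If $q=o(n)$, then for every $F$, with $I$ finite or infinite,*
$$n^{1/2}(\lambda_n-\theta_0)\xrightarrow{\mathcal D}N(0,I^{-1}\Gamma^{-1}),\qquad \widehat I_n\xrightarrow{P}I .$$

(c) *Let $V$ be arbitrary, $I<\infty$ and $E\log(1+|e_1|)<\infty$. There are integers $m_n\le n$, depending on $F$ and the spaces $V$, such that $m_n/n\to1$ and the following holds. Let $T_n$ be any estimator, possibly randomised, that uses $F$, $V$, $X$ and the responses of an independent simple random sample of $m_n$ units. Then*
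$$\limsup_{n\to\infty}\Big[\inf_{\theta\in\mathbf R^p,\,v\in V}P_{\theta,v}\{(X'X)^{1/2}(T_n-\theta)\in\mathcal C\}-P(\Lambda_n\in\mathcal C)\Big]\le0. \tag{1.4}$$

(d) *If $f$ is positive and log-concave and $\psi$ is Lipschitz, then* (c) *holds with $m_n=n$.*

Conditions (i)–(iii) are those of Welsh (1991). When $V$ is spanned by $\mathbf 1$, random assignment is no restriction. Relabelling the units of a fixed design at random produces our model and leaves (1.3) unchanged. Part (b) therefore gives both conclusions of Welsh's theorem under his hypotheses.

The main assertion is (c). It implies (1.4) for competitors that see $(1-\varepsilon)n$ responses, for every $\varepsilon>0$. Knowledge of $F$ is thus worth only $o(n)$ observations, whatever the nuisance design. If $\theta_n$ is regression equivariant then so is $\lambda_n$, and the second probability in (1.4) is free of the parameters.

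**Corollary 1.** *Assume* (i), (ii), *$Ee_1^2<\infty$ and $\limsup q/n<1$. Then least squares satisfies* (iii). *If also $I<\infty$, then $\widehat I_n$ is bounded away from zero in probability and $\widehat I_n^{1/2}\Lambda_n\xrightarrow{\mathcal D}Z$.*

Gaussian designs need no explicit randomisation.

**Corollary 2.** *Consider a linear model with an intercept and $q$ regressors, where $\limsup q/n<1$. Let the rows be independent $N(\mu_n,\Sigma_n)$ vectors, independent of $e$, with $\Sigma_n$ non-singular. Assume $Ee_1^2<\infty$ and $I<\infty$. Let $\theta$ be the coefficient of one regressor, and $\omega^2$ the conditional variance of that regressor given the others. There is a randomised estimator $\tilde\lambda_n$, not depending on $(F,\mu_n,\Sigma_n)$, such that*
$$\limsup\big[P(\omega n^{1/2}|T_n-\theta|\le r)-P(\omega n^{1/2}|\tilde\lambda_n-\theta|\le r')\big]\le0$$
*whenever $0<r<r'$, $0<\varepsilon<1$, and $T_n$ is a regression equivariant estimator based on $\lfloor(1-\varepsilon)n\rfloor$ observations. Here $T_n$ may depend on $(F,\mu_n,\Sigma_n)$. Under the condition of* (d), *$\varepsilon=0$ is allowed.*

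We do not know whether $m_n=n$ is possible throughout (c), and we make no efficiency claim for $I=\infty$ beyond (b). Unlike Welsh's estimator, (1.3) involves high-dimensional integrals and is not offered as a practical algorithm.

### 1.2. The derivation of the estimator

Suppose that $F$ is known and that the responses of a set $B$ of units are observed. Invariance under $V$ reduces the data to $r_B(Y)$. Writing $\psi$ also for the vector with entries $\psi_i=\psi(e_i)$, the score for $\theta$ in the reduced experiment is $X's^B$, where
$$s^B=E\{\psi\mid r_B(e)\}.$$
The role of $I$ passes to $|s^B|^2/n$. For normal errors and the full sample this is about $(1-q/n)I$, but in general it has no explicit form. Each entry of $s^B$ can depend on all the residuals, so we must estimate a vector field on $\mathbf R^n$ from one observation.

The $i$th entry of $s^B$ is the score of the predictive density of unit $i$ given the rest of $B$. The predictive candidates compute it under a working density $g$. An error in $g$ is repeated $n$ times and might upset the prediction at a particular sample size. The chain rule for relative entropy shows that it cannot do so at most sample sizes, which is why we average over deletions.

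This use of the chain rule follows Barron (1987). Averaging over the number of observations to decouple a posterior distribution goes back to Montanari (2008). The criterion $Q$ is that of score matching (Cox (1985), Hyvärinen (2005)), which Feng et al. (2024) use in regression. The exponential weights are in the spirit of Leung and Barron (2006), and a ratio like $\widehat I_n^{-1}$ is the risk estimate of Bellec and Koriyama (2025). Adding noise and integrating it out is a device of Stone (1975) and Welsh (1991). Randomisation inference from residuals computed without the assignment is developed by Rosenbaum (2002).

### 1.3. The main steps in the proof of the Theorem

Section 2 shows that random assignment makes $X'\Psi(Y-X\theta)$ asymptotically linear in $\theta$, for every candidate and every value of $e$. Section 3 finds a size $m_n$ at which some candidate approximates $s^B$ and the entries of $\psi$ are nearly uncorrelated given $r_B(e)$. Section 4 deduces that $\widehat I_n\ge|s^B|^2/n-o_p(1)$, and that no estimator based on $B$ can use more information than $|s^B|^2/n$.

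## 2. Properties of the Smoothed Candidates

The letter $C$ denotes constants free of $n$ and of the candidate, and $\|\cdot\|$ is the Frobenius norm. We use three facts about a uniform permutation $\tau$ and a sum $T=\sum_i a_{i\tau(i)}$.

* If the rows and columns of $(a_{ij})$ sum to zero and $\operatorname{Var}T=s^2>0$, the Kolmogorov distance between $T/s$ and $N(0,1)$ is at most $C\sum|a_{ij}|^3/(ns^3)$ (Bolthausen (1984)).
* For an absolute $c>0$, $P(|T-ET|\ge x)\le4\exp\{-cx^2/(n^{-1}\sum a_{ij}^2+x\max|a_{ij}|)\}$ (Bercu, Delyon and Rio (2015, Chapter 4)).
* For any function $G$, $\operatorname{Var}G(\tau)\le(2n)^{-1}\sum_{i<j}E\{G(\tau\circ(ij))-G(\tau)\}^2$. This is the spectral gap of Diaconis and Shahshahani (1981).

Put $U=X(X'X)^{-1/2}$, and call $u=Ua$ a *direction* if $a$ is a fixed unit vector. A direction is a randomly permuted unit vector, orthogonal to $\mathbf 1$, with entries $O(n^{-1/4})$. For directions $u$ and $w$,
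$$E\,uw'=\frac{u'w}{n-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1'}{n}\Big). \tag{2.1}$$
If $\tilde u$ is an independent copy of $u$, the second fact shows that $n^{1/2}u'\tilde u$ has uniformly exponential tails. Hence
$$E(u'\tilde u)^6\le Cn^{-3}. \tag{2.2}$$
Call a sequence of random vectors $c\in\mathbf R^n$ *square uniformly integrable* (s.u.i.) if $\sup_n n^{-1}\sum_iEc_i^21(|c_i|>M)\to0$ as $M\to\infty$.

**Lemma 2.1.** *Let $c$ be measurable for a $\sigma$-field $\mathcal H$ independent of $X$. Suppose either that $S^2(c)\le C$ and $\max|c_i|\le n^{1/5}$, or that $c$ is s.u.i. Then for each $a\in\mathbf R^p$,*
$$E\{\exp(\mathrm i\,a'U'c)\mid\mathcal H\}-\exp\{-|a|^2S^2(c)/2\}\xrightarrow{P}0 .$$

**Proof.** Given $\mathcal H$, the variable $u'c$ has mean zero and variance $s^2=nS^2(c)/(n-1)$. In the first case Bolthausen's bound is at most $Cn^{-1/20}/s$, which suffices when $s>n^{-1/40}$. For smaller $s$ both terms are close to $1$. In the second case, clip the entries of $c$ at $M$, apply the first case, and bound the remainder by (2.1). Then let $M\to\infty$. ∎

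**Lemma 2.2.** *If $M$ is a fixed matrix with $M\mathbf 1=0$, and $u,w$ are directions, then*
$$E\{u'Mw-u'w\operatorname{tr}M/(n-1)\}^2\le Cn^{-3/2}\|M\|^2 .$$

**Proof.** By (2.1), the centring is the mean. Exchanging units $i$ and $j$ changes $u'Mw$ by
$$(u_j-u_i)\{(Mw)_i-(Mw)_j\}+(w_j-w_i)\{(M'u)_i-(M'u)_j\}+(u_j-u_i)(w_j-w_i)M^{(ij)},$$
where $M^{(ij)}=M_{ii}+M_{jj}-M_{ij}-M_{ji}$. In the spectral gap inequality the first two terms contribute at most $Cn^{-1/2}E(|Mw|^2+|M'u|^2)$. This is at most $Cn^{-3/2}\|M\|^2$ by (2.1). For the third term, use $E(u_j-u_i)^2(w_j-w_i)^2\le Cn^{-3/2}$ and $\sum_{i<j}(M^{(ij)})^2\le4n\|M\|^2$. ∎

**Lemma 2.3.** *Fix $R$. Uniformly in $y\in\mathbf R^n$ and $j\le K$, the supremum over $|t|\le R$ of each of*
$$|U'\Psi_j(y-Ut)-U'\Psi_j(y)+D_j(y)t|,\qquad n^{-1/2}|\Psi_j(y-Ut)-\Psi_j(y)|,\qquad|D_j(y-Ut)-D_j(y)|$$
*has expectation at most $n^{-1/4+o(1)}$.*

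**Proof.** Let $\Theta$ be a vector-valued Borel function with $|\Theta|\le\beta$, and put $\bar\Theta(y)=E\Theta(y+\sigma N)$. Then $\bar\Theta$ is entire. The Hermite coefficients of $\Theta(y+\sigma\,\cdot)$ are $\sigma^{|\alpha|}\partial^\alpha\bar\Theta(y)/\alpha!$, so Bessel's inequality gives
$$\|\nabla^k\bar\Theta(y)\|\le\beta\sigma^{-k}(k!)^{1/2}. \tag{2.3}$$

Let $\mathbf u=u^{(1)}\otimes\dots\otimes u^{(k)}$ be a tensor product of columns of $U$, and let $\tilde{\mathbf u}$ be an independent copy. For a fixed linear map $L$,
$$E|L\mathbf u|^2\le\|L\|^2\,\|E\mathbf u\mathbf u'\|=\|L\|^2\{E(\mathbf u'\tilde{\mathbf u})^2\}^{1/2}.$$
Now $\mathbf u'\tilde{\mathbf u}$ is a product of $k$ inner products, each bounded by $1$ in absolute value. Hölder's inequality and (2.2) give
$$E|L\mathbf u|\le C\|L\|\,n^{-\min(k,3)/4}, \tag{2.4}$$
with $C$ free of $k$.

Expand $\bar\Theta(y-Ut)$ in its Taylor series, and expand $Ut$ in the $p$ columns of $U$. By (2.3) and (2.4),
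$$E\sup_{|t|\le R}|\bar\Theta(y-Ut)-\bar\Theta(y)|\le C\beta n^{-1/4}\sum_{k\ge1}\frac{(pR/\sigma)^k}{(k!)^{1/2}}\le C\beta n^{-1/4}e^{(pR/\sigma)^2}. \tag{2.5}$$
Since $b\le K$, $1/\sigma\le K$ and $K^2=o(\log n)$, the second assertion follows on taking $\Theta=n^{-1/2}\Phi$.

For the third, note that $|\partial_i\Psi_i|\le b/\sigma$. Carrying out the smoothing in two equal steps shows that $D$ is the Gaussian average, at scale $\sigma/\sqrt2$, of a function bounded by $\sqrt2\,b/\sigma$. So (2.5) applies again.

For the first, consider the Taylor term of order $k\ge2$ in an entry of $U'\Psi(y-Ut)$. It applies $\nabla^k\Psi(y)$ to $k+1\ge3$ columns of $U$. Here $\beta=bn^{1/2}$ and (2.4) supplies $n^{-3/4}$, so these terms together contribute at most $Cbn^{-1/4}e^{(pR/\sigma)^2}$. The linear term is $-U'MUt$, where $M$ is the Jacobian of $\Psi$ at $y$. We have $M\mathbf 1=0$ by invariance, $\|M\|^2\le nb^2/\sigma^2$ by (2.3), and $\operatorname{tr}M=nD(y)$. Lemma 2.2 completes the proof. ∎

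The next lemma is a form of the second-order Stein identity (Stein (1981), Bellec and Zhang (2021)).

**Lemma 2.4.** *If $I<\infty$, then $E\{D_j(e)-n^{-1}\Psi_j(e)'\psi\}^2\le CK^4/n$ for $j\le K$.*

**Proof.** Drop the index of the candidate and put $\delta_i=\Psi_i\psi_i-\partial_i\Psi_i$. All derivatives of $\Psi$ are bounded. For $i\ne l$, integration by parts in $e_i$ and then in $e_l$ gives $E\delta_i\delta_l=E\,\partial_l\Psi_i\,\partial_i\Psi_l$. By (2.3), these terms sum to at most $nb^2/\sigma^2$. Finally, $E\delta_i^2\le2b^2I+2b^2/\sigma^2$. ∎

## 3. Properties of the Conditional Score

In this section $I<\infty$ and $E\log(1+|e_1|)<\infty$. Let $\mathcal F_A$ be the $\sigma$-field generated by $r_A(e)$. It increases with $A$. Put $s_{iA}=E(\psi_i\mid\mathcal F_{A\cup i})$ for $i\notin A$. Then $s^B_i=s_{i,B\setminus i}$ for $i\in B$, and $s^B_i=0$ for $i\notin B$.

If $i$ is not predictable from $A$, then $V_{A\cup i}=V_A\times\mathbf R$. Hence $r_{A\cup i}$ is equivalent to $r_A$, and $s_{iA}=0$. If $i$ is predictable, $r_{A\cup i}$ is equivalent to $(r_A,z_{iA})$, because the two linear maps have the same kernel. Given $\mathcal F_A$, the variable $z_{iA}(e)$ then has density $h=f*\mu$, where $\mu$ is the conditional law of $-l'e_A$. Bayes' formula gives
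$$s_{iA}=-(h'/h)(z_{iA}(e)),\qquad h'=f'*\mu . \tag{3.1}$$

Let $\iota_m=E(s^B_i)^2$, where $B$ is a uniform set of size $m$ and $i$ is uniform in $B$. For $A\subset A'$ not containing $i$,
$$E(s_{iA'}-s_{iA})^2=Es_{iA'}^2-Es_{iA}^2 . \tag{3.2}$$
Therefore $0\le\iota_1\le\dots\le\iota_n\le I$.

Finally, put $\kappa(g,\sigma)=E\log\{f(e_1)/g(e_1+\sigma N_1)\}$. We claim that
$$\inf\{\kappa(g,\sigma):g\in\mathcal G,\ \sigma\in(0,1]\text{ rational}\}=0. \tag{3.3}$$
The density $f$ is bounded and continuous, so it is a pointwise limit of rational step densities. Mix these with the Cauchy density, giving it weight $\eta$. The resulting functions $\log(f/g)$ have a common upper bound that is $F$-integrable by the moment condition. Fatou's lemma gives $\limsup\int f\log(f/g)\le-\log(1-\eta)$. A fixed $g\in\mathcal G$ is almost everywhere continuous and satisfies $|\log g(y)|\le C_g+2\log(1+|y|)$. Dominated convergence then gives $\kappa(g,\sigma)\to\int f\log(f/g)$ as $\sigma\to0$. This proves (3.3).

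**Lemma 3.1.** *For a predictive candidate, let $i$ be uniform and let $A$ be drawn as in Section 1.1. Then*
$$E\big|\Phi_{iA}(e+\sigma N)-[s_{iA}]_b\big|\le(b+a^{-1})\{2\cdot4^k\kappa(g,\sigma)\}^{1/2}+\|f'*\nu_a-f'\|_1+b\|f*\nu_a-f\|_1 .$$

**Proof.** Put $w=e+\sigma N$. Consider the relative entropy of the law of $r_A(w)$ given $N$, with respect to the law of $r_A$ under independent $g$ coordinates. Let $\mathcal K(A)$ be its expectation over $N$. Data processing gives $0\le\mathcal K(A)\le n\kappa(g,\sigma)$.

If $i$ is not predictable from $A$, then $\mathcal K(A\cup i)=\mathcal K(A)$ and $\Phi_{iA}=s_{iA}=0$. Otherwise, let $\tilde h$ be the conditional density of $z_{iA}(w)$ given $N$ and $r_A(w)$. It is a translate of $h$ in (3.1), and $s_{iA}=-(\tilde h'/\tilde h)(z_{iA}(w))$. The chain rule and Pinsker's inequality give
$$E\|\tilde h-h^g(\cdot\mid r_A(w))\|_1^2\le2\{\mathcal K(A\cup i)-\mathcal K(A)\}. \tag{3.4}$$
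Averaged over $i$ and over sets of a given size, the increments of $\mathcal K$ are non-negative and telescope in the size. The size of $A$ is uniform on $d_k+1>n/4^k$ values. So the right side of (3.4) has average at most $2\cdot4^k\kappa(g,\sigma)$.

For $c>0$ we have $|[cx]_b-[x]_b|\le b|c-1|$. Inserting $[\hat h'/\tilde h]_b$ therefore gives
$$\int\tilde h\,\big|[\hat h'/\hat h]_b-[\tilde h'/\tilde h]_b\big|\le\|\hat h'-\tilde h'\|_1+b\|\hat h-\tilde h\|_1 .$$
Compare both $\hat h$ and $\tilde h$ with $\tilde h*\nu_a$. The first comparison costs at most $(b+a^{-1})\|h^g-\tilde h\|_1$, since $\|\nu_a'\|_1\le1/a$. The second costs at most the last two terms in the statement, since $\tilde h$ is a mixture of translates of $f$. Now apply (3.4). ∎

From now on, $B$ is a simple random sample of $m_n$ units, independent of $(e,X)$. Write $s=s^B$ and $J_n=|s|^2/n$. By Jensen's inequality $s$ is s.u.i.

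**Lemma 3.2.** *There are non-random $m_n$ and $j_n\le K$ such that*
$$m_n/n\to1,\qquad\iota_{m_n}-\iota_{m_n-1}\to0,\qquad n^{-1}E|\Psi_{j_n}(e)-s|^2\to0 .$$

**Proof.** Fix an integer $M\ge1$. The numbers $\iota_{n-d_k}-\iota_{n-d_{k-1}}$, for $M<k\le2M$, sum to at most $I$. Choose $k$ for which this number is at most $I/M$. Then choose $m\in[n-2d_k,n-d_k]$ with $\iota_m-\iota_{m-1}\le4^{2M}I/n$, and let $B$ have size $m$.

Let $i$ be uniform in $B$, and put $A=B\setminus i$. Given $i$, draw $A'$ independently as in Section 1.1. Given its size, $A\cap A'$ is a uniform subset of the units other than $i$. It omits at most $4d_k\le d_{k-1}$ of them. By (3.2), both $s_{iA}$ and $s_{iA'}$ lie within $(I/M)^{1/2}$ of $s_{i,A\cap A'}$ in $L^2$.

The function $(|x|-b)_+^2$ is convex, so $\|s_{iA'}-[s_{iA'}]_b\|_2\le\|(|\psi_1|-b)_+\|_2$. Let $\epsilon$ denote the bound in Lemma 3.1. Jensen's inequality over $(A',N)$ gives
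$$\|\Psi_i(e)-s_i\|_2\le(2b\epsilon)^{1/2}+\|(|\psi_1|-b)_+\|_2+2(I/M)^{1/2}.$$
The units outside $B$ contribute at most $2b^24^{-M}$ to $n^{-1}E|\Psi(e)-s|^2$.

Given $\eta>0$, choose $b$ large, then $a$ small, then $M$ large. Finally use (3.3) to make $4^{2M}\kappa(g,\sigma)$ small. We obtain $n^{-1}E|\Psi(e)-s|^2\le\eta$ and $m\ge(1-\eta)n$. Of the parameters of the candidate only $k$ depends on $n$, and it takes at most $M$ values. For large $n$ the candidate is therefore among the first $K$, and $\iota_m-\iota_{m-1}\le\eta$. Let $\eta$ decrease to zero slowly with $n$. ∎

**Lemma 3.3.** *Under the condition of* (d), *Lemma 3.2 holds with $m_n=n$.*

**Proof.** Let $L$ be the Lipschitz constant of $\psi$. The projection $r$ of $e$ on $V^\perp$ has density $e^{-H}$, where
$$H(y)=-\log\int_V\prod_i f(y_i+v_i)\,dv .$$
Marginals of log-concave functions are log-concave (Prékopa (1973)), so $H$ is convex. Put $s^\circ(y)=E(\psi\mid r=y)$. Jensen's inequality gives $H(y+x)\le H(y)+x's^\circ(y)+L|x|^2/2$. Hence $s^\circ=\nabla H$, and the co-coercivity inequality for smooth convex functions gives
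$$|s^\circ(y)-s^\circ(\tilde y)|^2\le L\{s^\circ(y)-s^\circ(\tilde y)\}'(y-\tilde y).$$

Fix a set $B$. Given $\mathcal F_B$, the vector $r$ has density proportional to $e^{-H}$ on an affine space of dimension $d\le n-|B|$. Take for $y$ and $\tilde y$ two independent draws from this law. By integration by parts, the right side has mean $2Ld$. Thus
$$E|s^\circ(r)-s^B|^2\le L(n-|B|).$$
With $|B|=n-1$ this gives $\iota_n-\iota_{n-1}\le L/(n-1)$. With the size from Lemma 3.2, it shows that $s$ may be replaced there by $s^\circ(r)$. ∎

Henceforth $m_n$ is as in Lemma 3.2 or Lemma 3.3. Let $\mathcal H_n$ be generated by $B$ and $r_B(e)$, and put $\zeta=\psi-s$.

**Lemma 3.4.** *If $c$ is s.u.i. and conditionally independent of $e$ given $\mathcal H_n$, then $c'\zeta/n\xrightarrow{P}0$.*

**Proof.** Let $\Omega_{ij}=E(\zeta_i\zeta_j\mid\mathcal H_n)$. If $\max|c_i|\le M$, then $E(c'\zeta)^2\le M^2\sum E|\Omega_{ij}|$. By clipping and the Cauchy–Schwarz inequality, it suffices to prove that $\sum E|\Omega_{ij}|=o(n^2)$. The diagonal contributes at most $nI$. An off-diagonal term vanishes unless both $i$ and $j$ lie in $B$.

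Fix $B$ and distinct $i,j\in B$. Put $s^-=E(\psi_i\mid\mathcal F_{B\setminus j})$, $\xi=\psi_i-s^-$ and $\rho=\|s_i-s^-\|_2$. Then
$$\Omega_{ij}=E(\xi\psi_j\mid\mathcal F_B)-(s_i-s^-)s_j ,$$
and the last term has $L^1$ norm at most $\rho I^{1/2}$.

Let $G$ be a Borel function of $r_B(e)$ with $|G|\le1$. Let $G_x$ be its value when $e_j$ is increased by $x>0$. This too is a function of $r_B(e)$. Put
$$\epsilon(x)=\|x^{-1}\{f(\cdot-x)-f\}+f'\|_1,$$
which tends to zero with $x$. Since $\xi$ does not involve $e_j$, integration over $e_j$ gives
$$|E\xi\psi_jG|\le\epsilon(x)I^{1/2}+x^{-1}|E\xi(G_x-G)|\le\epsilon(x)I^{1/2}+2\rho/x .$$
The last step uses $E(\xi\mid\mathcal F_B)=s_i-s^-$. Taking the supremum over $G$ yields
$$E|\Omega_{ij}|\le\epsilon(x)I^{1/2}+(2/x+I^{1/2})\rho .$$
By (3.2), the average of $\rho^2$ over $(B,i,j)$ is $\iota_{m_n}-\iota_{m_n-1}$. Let $n\to\infty$ and then $x\to0$. ∎

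## 4. Properties of $\lambda_n$

Conditions (i)–(iii) are in force. Put
$$c^*=\Psi^*(e)\big/\{S^2(\Psi^*(e))+K^{-3}\}^{1/2}.$$
This is a function of $e$ alone, with $S^2(c^*)\le1$ and entries bounded by $K^{5/2}$.

**Lemma 4.1.** *For every $F$ there is $W_n=U'c^*+o_p(1)$ such that*
$$\widehat I_n^{1/2}\Lambda_n=W_n1(\widehat I_n>0),\qquad\widehat I_n\ge\max_{j\le K}Q_j(e)-o_p(1).$$
*If $I<\infty$, then $\widehat I_n\le I+o_p(1)$ and $\{S^2(c^*)-1\}1(\widehat I_n>0)\xrightarrow{P}0$.*

**Proof.** Let $t=(X'X)^{1/2}(\theta_n-\theta_0)=O_p(1)$, so that $Y-X\theta_n=v_0+e-Ut$. The term $v_0$ drops out by invariance. Apply Lemma 2.3 given $e$. Its three quantities, evaluated at $y=e$ and at this $t$, are $O_p(n^{-1/5})$ uniformly in $j\le K$.

We also have $n^{-1/2}|\Psi_j|\le K$ and $|D_j|\le K^2$, while (2.1) gives $\max_j|U'\Psi_j(e)|=O_p(K^{3/2})$. Each $\log\pi_j$ changes by at most $2K$ times the largest change in the $Q_l$. It follows that $Q_j$, $\pi_j$, $D^*$ and $S(\Psi^*)$ change by $n^{-1/5+o(1)}O_p(1)$ between $e$ and $e-Ut$, and that
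$$\widehat Dt+U'\widehat\Psi=U'\Psi^*(e)+o_p(n^{-1/6}).$$
Define $W_n$ as the left side divided by $\{S^2(\widehat\Psi)+K^{-3}\}^{1/2}$. Then $W_n=U'c^*+o_p(1)$, and the first identity follows from (1.3).

The entropy of the weights is at most $\log K$, and $S^2$ is convex. Hence, at every point,
$$2D^*-S^2(\Psi^*)\ge\sum_j\pi_jQ_j\ge\max_jQ_j-K^{-1}\log K .$$
In both cases of its definition, $\widehat I_n\ge2\widehat D-S^2(\widehat\Psi)-2/K$. This proves the lower bound.

Now let $I<\infty$. Lemma 2.4 gives $D^*(e)=n^{-1}\Psi^*(e)'\psi+o_p(n^{-1/6})$. Since $\bar\psi=O_p(n^{-1/2})$, we may centre $\Psi^*(e)$ in this formula. The Cauchy–Schwarz inequality then gives
$$\widehat D\le\{I^{1/2}+o_p(1)\}S(\widehat\Psi)+o_p(n^{-1/6}).$$
So $\widehat I_n\le I+o_p(1)$. Moreover, outside an event of vanishing probability, $\widehat D>1/K$ implies $S(\Psi^*(e))\ge1/(2KI^{1/2})$. The term $K^{-3}$ in $c^*$ is then negligible. ∎

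**Lemma 4.2.** *If $q=o(n)$, then for every $F$ and every $x<I$, $P(\widehat I_n>x)\to1$.*

**Proof.** Write $w=e+\sigma N$. By (1.1), we can choose admissible $\varphi$ and $\sigma$ with $E(2\varphi'-\varphi^2)(w_1)>x$. The density $h$ of $w_1$ is continuous and vanishes at infinity. Given $\delta>0$, choose an admissible $\chi$ with $\sup|\chi-h|\le\delta$.

The sets $\{(i,y):y>v_i\}$, $v\in V$, have Vapnik–Chervonenkis dimension at most $q+1=o(n)$. Symmetrisation and Sauer's lemma give
$$E\sup_{v\in V}n^{-1}\Big|\sum_i\{1(w_i>v_i)-P(w_i>v_i)\}\Big|\to0 .$$
The same holds with $\chi(w_i-v_i)$ in place of the indicator, because $\chi(y)=\int\chi'(u)1(y>u)\,du$ and $\mathbf 1\in V$.

The residual candidate has the form $\Phi_i(w)=\varphi(w_i-v_i^*)$, where $v^*\in V$ maximises $\sum\chi(w_i-v_i)$ to within $1$. Comparison with $v=0$ gives
$$n^{-1}\sum_i\ell(v_i^*)\le2\delta+o_p(1),\qquad \ell(u)=Eh(w_1)-Eh(w_1-u)=\tfrac12\|h-h(\cdot-u)\|_2^2 .$$
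The function $\ell$ is bounded away from zero outside every neighbourhood of $0$, and $\varphi$ is bounded and Lipschitz. So $\limsup n^{-1}\sum E\{\Phi_i(w)-\varphi(w_i)\}^2$ tends to zero with $\delta$.

Gaussian integration by parts and Jensen's inequality give
$$Q(e)\ge n^{-1}E\{2\Phi(w)'N/\sigma-|\Phi(w)|^2\mid e\}.$$
Replace $\Phi_i(w)$ by $\varphi(w_i)$ on the right. For small $\delta$, the change is asymptotically as small as we please in $L^1$. The result is an average of bounded, independent, identically distributed variables with mean $E(2\varphi'-\varphi^2)(w_1)>x$. Apply Lemma 4.1 and let $\delta\to0$. ∎

Put $\gamma(x)=P(Z\in x^{1/2}\mathcal C)$ for $x\ge0$. This function is increasing and uniformly continuous, with $\gamma(0)=0$.

**Lemma 4.3.** *Under the conditions of* (c), *every $T_n$ based on the responses in $B$ satisfies*
$$\limsup\Big[\inf_{\theta,v}P_{\theta,v}\{(X'X)^{1/2}(T_n-\theta)\in\mathcal C\}-E\gamma(J_n)\Big]\le0 .$$

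**Proof.** Fix $\eta>0$, and give $t=(X'X)^{1/2}\theta$ the prior $\Pi=N(0,\eta^{-1}\mathrm{Id})$.

We first remove $v$ by the usual Hunt–Stein averaging. Let $v=R\xi$, where $\xi$ is standard normal on $V$. Then $\xi_B$ is non-degenerate on $V_B$. For fixed $n$, the joint laws with $(t,X,B)$ of $(Ut+e+R\xi)_B$ and of $r_B(Ut+e)+R\xi_B$ merge in total variation as $R\to\infty$. Choose $R$ so that the distance is at most $1/n$. Let $\tau_n$ be $(X'X)^{1/2}T_n$ evaluated at $r_B(Y)+R\xi_B$. The infimum in the statement is then at most
$$\int P_t(\tau_n-t\in\mathcal C)\,\Pi(dt)+1/n, \tag{4.1}$$
where $P_t$ refers to $Y=Ut+e$. Under $P_0$, the variable $\tau_n$ is measurable for the $\sigma$-field $\mathcal E_n$ generated by $\mathcal H_n$, $X$ and the auxiliary randomisation.

Next we find the conditional law of $U'\zeta$ by the two-copy method of Hoeffding (1952). Let $\tilde e$ be a conditionally independent copy of $e$ given $\mathcal H_n$, and let $\tilde\zeta$ be the corresponding version of $\zeta$. Lemma 3.4 gives $s'\zeta=o_p(n)$ and $\tilde\zeta'\zeta=o_p(n)$. Also $|\psi|^2/n\to I$ in probability, while $\bar\psi$ and $\bar s=E(\bar\psi\mid\mathcal H_n)$ tend to zero in $L^2$. Hence
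$$S^2(s)=J_n+o_p(1),\qquad S^2(\zeta)=I-J_n+o_p(1),\qquad S^2(\zeta-\tilde\zeta)=2(I-J_n)+o_p(1).$$
Put $\alpha_n=E\{\exp(\mathrm i\,a'U'\zeta)\mid\mathcal E_n\}$ and $\beta_n=\exp\{-|a|^2(I-J_n)_+/2\}$. Lemma 2.1, applied given $(B,e,\tilde e)$, yields
$$E|\alpha_n|^2=E\exp\{\mathrm i\,a'U'(\zeta-\tilde\zeta)\}=E\beta_n^2+o(1),\qquad E\alpha_n\beta_n=E\beta_n^2+o(1).$$
Thus $E|\alpha_n-\beta_n|^2\to0$.

From any subsequence extract a further one along which, under $P_0$,
$$(\tau_n,U'\psi,U's,J_n)\xrightarrow{\mathcal D}(\tau,\Delta,\Delta^\circ,J),$$
with $\tau$ in the one-point compactification of $\mathbf R^p$. We have just shown that $\Delta-\Delta^\circ$ is $N(0,(I-J)\mathrm{Id})$ given $(\tau,\Delta^\circ,J)$. By Lemma 2.1, $\Delta^\circ$ is $N(0,J\,\mathrm{Id})$ given $J$.

Since $I<\infty$ and the rows of $U$ tend uniformly to zero, $P_t$ is contiguous to $P_0$, with log likelihood ratio $t'U'\psi-I|t|^2/2+o_p(1)$ (Hájek and Šidák (1967, Chapter VI)). Le Cam's third lemma and the compactness of $\mathcal C$ give
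$$\limsup P_t(\tau_n-t\in\mathcal C)\le E\,1(\tau-t\in\mathcal C)e^{t'\Delta-I|t|^2/2}=E\,1(\tau-t\in\mathcal C)e^{t'\Delta^\circ-J|t|^2/2}.$$

The measure $e^{t'\Delta^\circ-J|t|^2/2}\,\Pi(dt)$ is a multiple of a normal law with covariance $(J+\eta)^{-1}\mathrm{Id}$. Its total mass has conditional mean $1$ given $J$. By Anderson's (1955) inequality, this normal law gives every translate of $\mathcal C$ probability at most $\gamma(J+\eta)$. Fatou's lemma now bounds the upper limit of (4.1) by $E\gamma(J+\eta)$. Since $\gamma$ is uniformly continuous and $\eta$ is arbitrary, the lemma follows. ∎

**Proof of the Theorem.** By Lemmas 2.1 and 4.1, every subsequence has a further one along which $W_n\xrightarrow{\mathcal D}\rho Z$. Here $\rho\in[0,1]$ is the limit in law of $S(c^*)$ and is independent of $Z$. The event $Z\in\operatorname{int}\mathcal C$ implies $\rho Z\in\operatorname{int}\mathcal C$. Also $0\in\mathcal C$, and the boundary of $\mathcal C$ is null. This gives the first claim of (a). Under the further conditions of (a) we have $\rho=1$, which gives the second.

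For (b), Lemmas 4.1 and 4.2 give $\widehat I_n\xrightarrow{P}I$. If $I<\infty$, apply (a) and (i). If $I=\infty$, then $\Lambda_n\xrightarrow{P}0$ because $W_n=O_p(1)$.

For (c) and (d), Lemmas 2.4 and 3.2–3.4 give
$$Q_{j_n}(e)\ge n^{-1}\{2\Psi_{j_n}(e)'\psi-|\Psi_{j_n}(e)|^2\}+o_p(1)=n^{-1}(2s'\psi-|s|^2)+o_p(1)=J_n+o_p(1).$$
By Lemma 4.1,
$$\widehat I_n\ge J_n-o_p(1). \tag{4.2}$$
Hence, for $\eta>0$,
$$P(\Lambda_n\in\mathcal C)\ge P\{J_n>\eta,\ W_n\in(J_n-\eta)^{1/2}\operatorname{int}\mathcal C\}-o(1).$$
Apply Lemma 2.1 given $(e,B)$. Along subsequences $(W_n,J_n)\xrightarrow{\mathcal D}(\rho Z,J)$, with $Z$ independent of $(\rho,J)$. The event on the right is open in $(W_n,J_n)$, so the lower limit of its probability is at least $E\gamma((J-\eta)_+)$. Letting $\eta\to0$ gives
$$\liminf\{P(\Lambda_n\in\mathcal C)-E\gamma(J_n)\}\ge0 .$$
Together with Lemma 4.3, this proves (1.4). ∎

**Proof of Corollary 1.** Let $M$ be the matrix of $r_B$, padded with zeros, where $B$ is either the full sample or the sample of size $m_n$. Then $M\mathbf 1=0$, $\|M\|^2\le n$ and $\operatorname{tr}M\ge|B|-q$. By Lemma 2.2, the eigenvalues of $U'MU$ exceed a positive constant with probability tending to one. The normalised least squares error $(U'MU)^{-1}U'Me$ has conditional mean zero and covariance $\operatorname{Var}(e_1)(U'MU)^{-1}$. It is therefore $O_p(1)$, uniformly in the parameters. For the full sample this is (iii).

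Now let $I<\infty$, and apply Lemma 4.3 to least squares on $B$. Given $\eta>0$, a large ball $\mathcal C$ has $\liminf E\gamma(J_n)\ge1-\eta$. If $\gamma(\delta)=1/2$, then $\limsup P(J_n\le\delta)\le2\eta$. The claims follow from (4.2) and (a). ∎

**Proof of Corollary 2.** Let $V$ be spanned by $\mathbf 1$ and the other regressors. The regressor of interest is $x=v_1+\omega\xi$, where $v_1\in V$ and $\xi$ is standard normal, independent of $e$ and of the other regressors.

Condition on those regressors and on the order statistics of $\xi$. The centred $\xi$ is then a randomly assigned design with slope $\omega\theta$. By the Borel–Cantelli lemma, it almost surely satisfies (i) and (ii) with $\Gamma=1$. Let $\lambda_n[\xi]$ be (1.3) for this design, started from least squares.

The rows are exchangeable, so we may apply $T_n$ to randomly chosen units without changing the law of its error. By equivariance, that error is free of the parameters. Part (c) or (d), followed by Fatou's lemma, gives
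$$\limsup\big[P(\omega n^{1/2}|T_n-\theta|\le r)-P(n^{1/2}|\lambda_n[\xi]-\omega\theta|\le r'')\big]\le0\qquad(r<r''<r').$$

It remains to replace the unobserved $\xi$. Let $M$ project on $V^\perp$, let $G$ be an independent standard normal vector, and put
$$H=|Mx|/|MG|,\qquad\xi^*=Mx/H+(\mathrm{Id}-M)G .$$
Given $e$ and the other regressors, $\xi^*$ is standard normal. Moreover $x-H\xi^*\in V$ and $H/\omega\xrightarrow{P}1$. By equivariance, $\lambda_n[\xi^*]-H\theta$ has the same law as $\lambda_n[\xi]-\omega\theta$. So $\tilde\lambda_n=\lambda_n[\xi^*]/H$ has the stated property. ∎
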